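# Necessary and Sufficient Conditions for $L^p$-Convergence of Particle Filtering Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Schön and Ljung proved $L^p$-convergence, $p\ge2$, of a modified particle filter for an unbounded function $\phi$, provided that the transition density, the likelihood $\rho$ and the product $|\phi|^p\rho$ are bounded. We remove all three conditions. For a filter that keeps their test on the weights, we find a necessary and sufficient condition for each rate of convergence on each posterior $L^q$ class. For the unmodified filter with bounded likelihoods, the Monte Carlo rate holds if and only if the estimate has a finite $p$th moment for some number of particles. For the unmodified filter with unbounded weights, we find the best possible rate under moment conditions. The main tool is a Rosenthal type inequality for the whole particle system.

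**Keywords:** Particle filter, rate of convergence, unbounded functions, unbounded weights

## 1 Introduction

The aim of this paper is to determine when, at a fixed time $t$, a particle filter with $N$ particles satisfies

$$E\big|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big|^p=O(N^{-p/2}),\qquad p\ge2. \tag{1}$$

Here $(\pi_{t|t},\phi)=E[\phi(X_t)|y_{1:t}]$ is the optimal filter. Hu, Schön and Ljung [10, Theorem 4.3], see also [11], obtain (1) for an algorithm that regenerates the particles when their mean weight is small. They require the transition density, $\rho$ and $|\phi|^p\rho$ to be bounded. The last condition excludes even the conditional mean of an unobserved, unbounded state component.

Mbalawata and Särkkä allow unbounded weights, for bounded $\phi$ with $p=2,4$ in [12], and for the modified algorithm with $p=4$ in [13]. For a single importance sampling step, sufficient moment conditions are given in [1] and weakened in [6], where the extension to sequential methods is left open. Time-uniform bounds for unbounded functions are proved in [8], for bounded weights and under Lyapunov conditions. We make no stability assumption, and our constants depend on $t$.

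Our contributions are the following.

- A Rosenthal type inequality for the filtering error, which needs only that the optimal filter exists. See Lemma 4.3.
- For bounded likelihoods, a characterization of the functions $\phi$ that satisfy (1), both with and without the test on the weights. This contains the main theorem of [10]. See Theorem 4.1 and Remark 4.2.
- For arbitrary likelihoods, a necessary and sufficient condition for each rate $N^{-\beta}$, $0<\beta\le p/2$, on each posterior $L^q$ class of functions of the trajectory. See Theorem 4.2.
- The optimal rate for the unmodified filter when the weights and $\phi$ have only finitely many moments. This improves the moment bound of [6] already for $t=1$. See Theorem 4.3.

Sections 2 and 3 fix the model and the algorithms. Section 4 contains the results and their proofs, and Section 5 concludes.

## 2 The Model and the Optimal Filter

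Let $X_0,X_1,\dots$ be a Markov chain with initial law $\pi_0$ and transition kernels $K_s$. The kernels need not have densities. The observations $y_{1:t}$ are fixed, and $\rho_s(x)=\rho(y_s|x)\in[0,\infty)$ is the likelihood. We write $(\nu,f)=\int f\,d\nu$, and $\pi_{k|s}$ for the law of $X_k$ given $y_{1:s}$. The following condition is assumed throughout.

**H0.** $0<(\pi_{s|s-1},\rho_s)<\infty$ for $s=1,\dots,t$.

Multiplying $\rho_s$ by a constant changes neither the optimal filter nor the particles. In the analysis we therefore take $(\pi_{s|s-1},\rho_s)=1$. The posterior law $\pi_s$ of the trajectory $X_{0:s}$ is then given by

$$(\pi_s,\phi)=E[\phi(X_{0:s})\rho_1(X_1)\cdots\rho_s(X_s)]. \tag{2}$$

If $\phi$ depends only on $x_s$, this is $(\pi_{s|s},\phi)$. We write $\|\cdot\|_q$ for the norm of $L^q(\pi_s)$ and $\|\cdot\|$ for the supremum norm.

For $1\le k\le s\le t$, let

$$h_{k,s}(x)=E[\rho_k(X_k)\cdots\rho_s(X_s)\,|\,X_k=x]=\frac{d\pi_{k|s}}{d\pi_{k|k-1}}(x). \tag{3}$$

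This ratio of the smoothing law to the prediction law is familiar from the asymptotic variance in the central limit theorem [5, 7, 9]. Put $R_0=1$ and

$$R_s(x_{0:s})=\max_{1\le k\le s}\max\{1,\ h_{k,s}(x_k),\ K_kh_{k,s}(x_{k-1})\}. \tag{4}$$

The function $R_s$ is finite $\pi_s$-almost surely, and it is bounded if the likelihoods are bounded.

General importance distributions are included. One takes $(x_{s-1},x_s)$ as the state, the proposal as $K_s$, and the importance weight as $\rho_s$.

## 3 Particle Filters

As in [10], let $\alpha=(\alpha^i_j)$ be a doubly stochastic $N\times N$ matrix. The *unmodified filter* is the following algorithm. Within each step, the draws are conditionally independent over $i=1,\dots,N$.

(0) Draw $x_0^i\sim\pi_0$.

(1) Choose a parent $j$ with probability $\alpha_j^i$, and draw $\tilde x_s^i\sim K_s(\cdot|x_{s-1}^j)$.

(2) Compute $S_s=N^{-1}\sum_i\rho_s(\tilde x_s^i)$ and $w_s^i=\rho_s(\tilde x_s^i)/(NS_s)$.

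(3) Draw $x_s^i\sim\sum_jw_s^j\delta_{\tilde x_s^j}$.

The choice $\alpha=I$ gives the standard bootstrap filter. Each particle carries its ancestral trajectory, and $\pi_s^N$ is the empirical measure of the trajectories after step (3). If some $S_s$ is zero, the algorithm stops and all later empirical measures are zero.

Fix thresholds $0<\gamma_s<(\pi_{s|s-1},\rho_s)=1$, and let $\gamma=\min_s\gamma_s$. The algorithm of [10] repeats step (1) until $S_s\ge\gamma_s$. We use the same test, but only record its outcome:

$$\Omega_s=\{S_k\ge\gamma_k,\ 1\le k\le s\},\qquad \hat\pi_s^N=1_{\Omega_s}\pi_s^N. \tag{5}$$

We call $\hat\pi_s^N$ the *checked filter*. Instead of returning zero after a failed test, one may start again from time $0$.

**Proposition 3.1** *For large $N$, repeating the algorithm until $\Omega_t$ occurs takes at most two runs on average. The $p$th error moment of the result is at most twice that of $\hat\pi_t^N$.*

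**Proof.** The mean number of runs is $1/P(\Omega_t)$, and the result has the law of $\pi_t^N$ given $\Omega_t$. By Lemma 4.4 below, $P(\Omega_t)\to1$. □

To treat prediction and resampling together, we number them as stages. Stage $2s-1$ is step (1) at time $s$, and stage $2s$ is step (3). Let $\eta_j^N$ be the empirical measure of the trajectories at stage $j$. Let $\mathcal F_j$ be the history up to that stage, with $\mathcal F_{-1}$ trivial. Define

$$Q_{2s-1}f(x_{0:s-1})=\int f(x_{0:s})K_s(dx_s|x_{s-1}),\qquad Q_{2s}f=\rho_sf,$$

and put $Q_{i,j}=Q_{i+1}\cdots Q_j$ and $\eta_j=\pi_0Q_{0,j}$. Then $\eta_{2s}=\pi_s$, and $R_s$ is the maximum of the functions $Q_{j,2s}1$, $0\le j\le2s$, along the trajectory. In particular,

$$|Q_{j,2s}f|\le L\|f\|\quad\text{if $f$ vanishes on }\{R_s>L\}. \tag{6}$$

Let $Z_j=\prod_{k\le j/2}S_k$ and $A_j=\Omega_{\lfloor j/2\rfloor}$. Both are $\mathcal F_{j-1}$-measurable. Given $\mathcal F_{j-1}$, the particles at stage $j$ are independent. Let $\nu_j$ be the average of their conditional laws, with $\nu_j=0$ if the algorithm has stopped. Then $\nu_0=\pi_0$ and, since $\alpha$ is doubly stochastic,

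$$Z_j(\nu_j,f)=Z_{j-1}(\eta_{j-1}^N,Q_jf). \tag{7}$$

This gives the classical unbiasedness property and martingale decomposition [7]:

$$E[Z_j(\eta_j^N,f)]=(\eta_j,f),\qquad Z_j(\eta_j^N,f)=(\eta_j,f)+\sum_{i=0}^jZ_i(\eta_i^N-\nu_i,Q_{i,j}f). \tag{8}$$

On $A_j$ we have $Z_j\ge\gamma^tZ_i$ for all $i\le j$, and $Z_0=1$. Writing $E[\xi;A]=E[\xi1_A]$, we obtain for $u\ge0$

$$E[(\eta_j^N,u);A_j]=E[(\nu_j,u);A_j]\le\gamma^{-t}(\eta_j,u). \tag{9}$$

## 4 Convergence to the Optimal Filter

The letters $C$ and $c$ denote positive constants that do not depend on $N$ and may change from line to line. The matrix $\alpha$ is arbitrary unless $\alpha=I$ is stated. Every upper bound below also holds for the weighted estimate before the last resampling, by the conditional Jensen inequality.

### 4.1 Auxiliary Lemmas

We first recall four classical inequalities. Parts (a) and (b) are due to Rosenthal [14]. Part (c) consists of the Hoeffding and Chernoff bounds, see [3].

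**Lemma 4.1** *Let $\xi_1,\dots,\xi_N$ be independent, with sum $\xi$.*

*(a) If $E\xi_i=0$ and $\ell\ge2$, then $E|\xi|^\ell\le C(\ell)\big[\sum E|\xi_i|^\ell+(\sum E\xi_i^2)^{\ell/2}\big]$.*

*(b) If $\xi_i\ge0$ and $\ell\ge1$, then $E\xi^\ell\le C(\ell)\big[\sum E\xi_i^\ell+(E\xi)^\ell\big]$.*

*(c) If $0\le\xi_i\le L$, then $P(|\xi-E\xi|\ge N\delta)\le2e^{-2N\delta^2/L^2}$ and $P(\xi\le E\xi/2)\le e^{-E\xi/(8L)}$.*

**Lemma 4.2** *For $u\ge0$, $\ell\ge1$ and $j\le2t$,*

$$E[(\nu_j,u)^\ell;A_j]\le C(\ell,t,\gamma)\Big[(\eta_j,u)^\ell+N^{1-\ell}\sum_{i<j}\big(\eta_i,(Q_{i,j}u)^\ell\big)\Big].$$

**Proof.** The case $j=0$ is trivial. Let $j\ge1$ and $v=Q_ju$. On $A_j\subset A_{j-1}$, (7) gives $(\nu_j,u)\le\gamma^{-1}(\eta^N_{j-1},v)$. Applying Lemma 4.1(b) given $\mathcal F_{j-2}$, and then (9), we get

$$E[(\eta^N_{j-1},v)^\ell;A_{j-1}]\le CN^{1-\ell}(\eta_{j-1},v^\ell)+CE[(\nu_{j-1},v)^\ell;A_{j-1}].$$

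The claim follows by induction on $j$. □

The next lemma is the Rosenthal type inequality for the particle filter.

**Lemma 4.3** *Let $p\ge2$, $0\le s\le t$ and $\phi\in L^1(\pi_s)$. Put $\bar\phi=\phi-(\pi_s,\phi)$ and $\Lambda=\min\{1,R_s/N\}$. For every $N\ge1$,*

$$E\big[|(\pi_s^N,\bar\phi)|^p;\Omega_s\big]\le C\Big[(\pi_s,\bar\phi^2\Lambda)^{p/2}+(\pi_s,|\bar\phi|^p\Lambda^{p-1})\Big], \tag{10}$$

*where $C$ depends only on $p$, $t$ and $\gamma$. In particular, for $0<\beta\le p/2$,*

$$E\big[|(\pi_s^N,\bar\phi)|^p;\Omega_s\big]\le2C\,(\pi_s,|\bar\phi|^pR_s^\beta)\,N^{-\beta}. \tag{11}$$

**Remark 4.1** Cutting the weights at a level related to $N$ is a standard device, used for importance sampling in [4]. Here the cut is applied to the test function, along the whole trajectory, by means of $R_s$.

**Proof.** Write $m=2s$, $R=R_s$ and $B=(\pi_s,|\bar\phi|^p\Lambda^{p-1})$. We may assume $B<\infty$. Split $\bar\phi=f+g$, where $f=\bar\phi1_{\{R\le N\}}$.

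**1: Large values of $R$.** We have $\Lambda=1$ wherever $g\ne0$. Jensen's inequality and (9) give

$$E[|(\pi_s^N,g)|^p;\Omega_s]\le\gamma^{-t}B,\qquad |(\pi_s,f)|^p=|(\pi_s,g)|^p\le B.$$

**2: Local errors.** Put $f_j=Q_{j,m}f$. On $\Omega_s=A_m$, dividing the decomposition (8) by $Z_m$ yields

$$|(\pi_s^N,f)|\le\gamma^{-t}\Big[|(\pi_s,f)|+\sum_{j=0}^m|(\eta_j^N-\nu_j,f_j)|\Big].$$

Moreover $A_m\subset A_j$. By Lemma 4.1(a) given $\mathcal F_{j-1}$, and by (9),

$$E[|(\eta_j^N-\nu_j,f_j)|^p;A_j]\le CN^{1-p}(\eta_j,|f_j|^p)+CN^{-p/2}E[(\nu_j,f_j^2)^{p/2};A_j]. \tag{12}$$

**3: Passing to the posterior.** For $u\ge0$ and $\ell\ge1$, Hölder's inequality and the definition of $R$ give, $\eta_j$-almost everywhere,

$$(Q_{j,m}u)^\ell\le(Q_{j,m}1)^{\ell-1}Q_{j,m}(u^\ell)\le Q_{j,m}(R^{\ell-1}u^\ell). \tag{13}$$

So the first term on the right of (12) is at most $CN^{1-p}(\pi_s,R^{p-1}|f|^p)\le CB$.

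Also by (13), $f_j^2\le Q_{j,m}(Rf^2)$. Apply Lemma 4.2 to the latter function with $\ell=p/2$, and use (13) once more in the resulting sum. This gives

$$E[(\nu_j,f_j^2)^{p/2};A_j]\le C\Big[(\pi_s,Rf^2)^{p/2}+N^{1-p/2}(\pi_s,R^{p-1}|f|^p)\Big].$$

Since $R=N\Lambda$ wherever $f\neq0$, this proves (10).

Finally, $(\pi_s,\bar\phi^2\Lambda)^{p/2}\le(\pi_s,|\bar\phi|^p\Lambda^{p/2})$ and $\Lambda^{p-1}\le\Lambda^{p/2}\le(R/N)^\beta$, which gives (11). □

If $\pi_s(R_s>M)=O(M^{-b})$ as $M\to\infty$, integration of the tail shows that for $d>0$

$$(\pi_s,\Lambda^d)=\begin{cases}O(N^{-\min\{b,d\}}),&d\ne b,\\ O(N^{-b}\log N),&d=b.\end{cases} \tag{14}$$

**Lemma 4.4** *We have $P(\Omega_t)\to1$. If $0<b<\infty$ and $\pi_s(R_s>M)=O(M^{-b})$ for all $s\le t$, then $P(\Omega_t^c)=O(N^{-b})$.*

**Proof.** Fix $s\ge1$, and choose $L$ so large that $(\pi_{s|s-1},\rho_s\wedge L)=\gamma_s+2\delta$ with $\delta>0$. Put $v=K_s(\rho_s\wedge L)$.

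On $\Omega_{s-1}\setminus\Omega_s$, either $|(\pi^N_{s-1}-\pi_{s-1},v)|\ge\delta$, or the average of the $\rho_s(\tilde x_s^i)\wedge L$ differs from its conditional mean by at least $\delta$. Markov's inequality, (10) and Lemma 4.1(c) give, for every $\ell\ge2$,

$$P(\Omega_{s-1}\setminus\Omega_s)\le C\big[(\pi_{s-1},\Lambda)^{\ell/2}+(\pi_{s-1},\Lambda^{\ell-1})\big]+2e^{-2N\delta^2/L^2},$$

where $\Lambda=\min\{1,R_{s-1}/N\}$. The right side tends to zero by dominated convergence. Under the tail condition it is $O(N^{-b})$ for large $\ell$, by (14). □

For the last two lemmas let $\alpha=I$. Given $n<N$ and points $z=(z_k^i)_{i\le n,\,k\le t}$, let $P_z$ be the law of the filter in which $\tilde x_k^i=z_k^i$ is imposed for $i\le n$. The other $N-n$ particles are drawn as usual, and choose their ancestors among all $N$. For $n=1$ this is the conditional particle filter of [2]. Put

$$H_k=1+\sum_{s=k}^th_{k,s}.$$

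Then $H_k$ is $\pi_{k|k-1}$-integrable, and $H_{k-1}=1+\rho_{k-1}K_kH_k$.

**Lemma 4.5** *(a) If the $\rho_s$ are bounded and $n$ is fixed, then $\sup_zP_z(\Omega_t^c)\le Ce^{-cN}$.*

*(b) For arbitrary likelihoods and $n=1$, there is $\varepsilon\in(0,1)$ such that, for all $s\le t$,*

$$\max_{k\le s}H_k(z_k)\le\varepsilon N\quad\Longrightarrow\quad P_z(\gamma_k\le S_k\le2\text{ for all }k\le s)\ge1/2.$$

**Proof.** Let $\mu_k^N$ be the empirical measure of the $\tilde x_k^i$. Given the weighted sample at time $k-1$, the free particles at time $k$ are i.i.d. with law $\lambda_k^N$, where $\lambda_1^N=\pi_{1|0}$ and

$$(\lambda_k^N,f)=\frac{(\mu^N_{k-1},\rho_{k-1}K_kf)}{(\mu^N_{k-1},\rho_{k-1})}. \tag{15}$$

(a) We claim that, for bounded $f$ and $\delta>0$, the probability $P_z(|(\mu_k^N-\pi_{k|k-1},f)|>\delta)$ is exponentially small in $N$, uniformly in $z$.

The claim at time $k-1$, applied to the two bounded functions in (15), gives the same property for $\lambda_k^N$. Hoeffding's inequality transfers it to the average over the free particles. The imposed particles change that average by at most $2n\|f\|/N$. This proves the claim by induction, and $f=\rho_k$ gives (a).

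(b) Suppose that the assertion fails. Then, for some $s$, there is a sequence of pairs $(N,z)$ with $\max_{k\le s}H_k(z_k)/N\to0$ along which the probability is below $1/2$. Necessarily $N\to\infty$. We show by induction on $k\le s$ that, along this sequence,

$$(\mu_k^N,f)\to(\pi_{k|k-1},f)\quad\text{in probability, whenever }0\le f\le H_k.$$

Both functions in (15) are at most $H_{k-1}$, so the convergence holds with $\lambda_k^N$ in place of $\mu_k^N$. The imposed particle contributes at most $H_k(z_k)/N\to0$.

For the free particles, the bounded part $f1_{\{H_k\le L\}}$ is handled by Chebyshev's inequality. The average of the remainder has conditional mean at most $(\lambda_k^N,H_k1_{\{H_k>L\}})$. This converges in probability to $(\pi_{k|k-1},H_k1_{\{H_k>L\}})$, which is arbitrarily small for large $L$. The conditional Markov inequality completes the induction.

Taking $f=\rho_k$ gives $S_k\to1$ in probability for every $k\le s$, a contradiction. □

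Identity (16) below is the change of measure behind the conditional particle filter [2]. Inequality (17) compares filters with different numbers of particles.

**Lemma 4.6** *Let $u\ge0$ be a function of the trajectory. With one imposed particle,*

$$E[(\pi_s^N,u);\Omega_s]=\int\pi_s(dz)\,u(z)\,E_z\big[(S_1\cdots S_s)^{-1};\Omega_s\big]. \tag{16}$$

*With $n<N$ imposed particles,*

$$E[(\pi_t^N,u);\Omega_t^c]\le N^{nt}\,E(\pi_t^n,u)\,\sup_zP_z(\Omega_t^c). \tag{17}$$

**Proof.** Let $a_k^i$ be the index selected by particle $i$ in the resampling at time $k$. Since $\alpha=I$, the law of the genealogy is invariant under separate relabellings of the generations, and the $S_k$ are unchanged by them. We may therefore replace the empirical average of $u$ by its value on the trajectory of the final particle with label $1$, taken as zero if the algorithm has stopped.

For (16), the $N^s$ possible sequences of ancestral labels contribute equally. Consider the sequence with $a_k^1=1$ for all $k\le s$. Its $k$th selection has conditional probability $\rho_k(\tilde x_k^1)/(NS_k)$. Apart from these factors, particle $1$ follows the signal and the other particles follow $P_z$. Multiplying by $N^s$ and using (2) gives (16).

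For (17), put $I_{t+1}=\{1,\dots,n\}$. Going backwards in time, we can choose sets $I_k$ of exactly $n$ labels such that $a_k^i\in I_k$ for all $i\in I_{k+1}$. There are at most $N^{nt}$ sequences of such sets. By the union bound and relabelling, at the price of a factor $N^{nt}$ we may restrict the expectation to the event

$$\{a_k^i\le n\text{ for all }i\le n,\ k\le t\}.$$

For $i,j\le n$, the conditional probability of $a_k^i=j$ satisfies

$$\frac{\rho_k(\tilde x_k^j)}{\sum_{l\le N}\rho_k(\tilde x_k^l)}\le\frac{\rho_k(\tilde x_k^j)}{\sum_{l\le n}\rho_k(\tilde x_k^l)},$$

with $0/0=0$. In the joint law of the system, replace each such factor by its upper bound. The first $n$ particles then form an autonomous $n$-particle filter. Given their whole history $z$, the others have law $P_z$. Integrating over the latter first proves (17). □

### 4.2 Convergence for Bounded Likelihoods

With bounded likelihoods, the functions that satisfy (1) can be identified exactly.

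**Theorem 4.1** *Let $\rho_1,\dots,\rho_t$ be bounded, $p\ge2$ and $\phi\in L^1(\pi_t)$. The constants below do not depend on $\phi$.*

*(i) For all $N\ge1$, the checked filter satisfies*

$$E\big|(\hat\pi_t^N,\phi)-(\pi_t,\phi)\big|^p\le C\,\frac{(\pi_t,|\phi|^p)}{N^{p/2}}. \tag{18}$$

*If $\alpha=I$ and $(\pi_t,|\phi|^p)=\infty$, the left side is infinite for all large $N$.*

*(ii) Let $\alpha=I$. For every $n\ge1$ there is $C_n$ such that the unmodified filter satisfies*

$$E\big|(\pi_t^N,\phi)-(\pi_t,\phi)\big|^p\le C_n\frac{E|(\pi_t^n,\phi)|^p}{N^{p/2}},\qquad N>n. \tag{19}$$

*Hence its $p$th error moment is $O(N^{-p/2})$ if and only if that moment is finite for at least one $N$. In particular, $E|\phi(X_{0:t})|^p<\infty$ is sufficient.*

**Proof.**

**1: The checked filter.** The functions $R_s$ are bounded. Apply (11) with $\beta=p/2$ on $\Omega_t$. On $\Omega_t^c$ the absolute error is $|(\pi_t,\phi)|$, and $P(\Omega_t^c)=O(N^{-p/2})$ by Lemma 4.4. This proves (18).

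**2: From an average to one particle.** Let $\xi_1,\dots,\xi_n$ be i.i.d. with mean $\mu$ and sum $\xi$. Jensen's inequality gives $|\mu|^p\le E|\xi|^p$ and

$$E|\xi_1-\mu|^p\le E|\xi-n\mu|^p\le2^pE|\xi|^p.$$

Hence $E|\xi_1|^p\le3^pE|\xi|^p$. Applied conditionally to the last resampling, this yields

$$E[(\pi_t^n,|\phi|^p);A]\le(3n)^pE[|(\pi_t^n,\phi)|^p;A],\qquad A\in\mathcal F_{2t-1}. \tag{20}$$

The $H_k$ are bounded. So (16) and Lemma 4.5(b) give $E[(\pi_t^N,|\phi|^p);\Omega_t]\ge2^{-t-1}(\pi_t,|\phi|^p)$ for large $N$. Together with (20) for $n=N$ and $A=\Omega_t$, this proves the converse in (i).

**3: The unmodified filter.** Put $D=E|(\pi_t^n,\phi)|^p$, and assume $D<\infty$. By (20), $E(\pi_t^n,|\phi|^p)\le(3n)^pD$. Since $Z_{2t}\le\prod_s\|\rho_s\|$, (8) for the $n$-particle filter gives $(\pi_t,|\phi|^p)\le C_nD$.

By (18), the contribution of $\Omega_t$ to the error moment and the term $|(\pi_t,\phi)|^pP(\Omega_t^c)$ are both at most $C_nDN^{-p/2}$. Finally, Jensen's inequality, (17) and Lemma 4.5(a) give

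$$E[|(\pi_t^N,\phi)|^p;\Omega_t^c]\le C_nD\,N^{nt}e^{-cN}.$$

This proves (19). A filter with one particle follows the signal until it stops, so $n=1$ gives the last assertion. □

**Remark 4.2** Theorem 4.3 of [10] follows, without its condition on the transition density. Let the regenerating algorithm return zero if it never finishes, and couple it to agree with the unmodified filter on $\Omega_t$. Whenever it finishes, its last weighted sample gives $|\phi|^p$ a mean of at most $\||\phi|^p\rho_t\|/\gamma_t$. If $|\phi|^p\rho_t$ is bounded, its $p$th error moment is therefore at most the right side of (18) plus $CP(\Omega_t^c)$.

The conditions in (i) and (ii) are different. In fact, the hypotheses of [10] do not suffice for the unmodified filter.

**Example 4.1** Let $X_s=(U_s,V_s)$, where

$$U_s=V_{s-1}+\xi_s,\qquad V_s=2\xi_s',\qquad Y_s=U_s+e_s.$$

Here $X_0$ and all noises are independent and standard Gaussian. Take $y_1=y_2=0$, $\alpha=I$ and $\phi(u,v)=\exp(u^2/(4p))$. The transition density, $\rho_s$ and $|\phi|^p\rho_s$ are all bounded.

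With positive probability, all resampled particles at time $1$ are copies of a single particle. The weights and the selected indices are independent of the second coordinates at time $1$. So on this event the common second coordinate $V$ is still $\mathcal N(0,4)$.

With conditional probability $2^{-N}$, all the noises $\xi_2^i$ have the sign of $V$. In that case $(\pi_2^N,\phi)^p\ge e^{V^2/4}$. Since $Ee^{V^2/4}=\infty$, the unmodified filter has an infinite $p$th error moment for every $N$.

### 4.3 Convergence for Unbounded Likelihoods

In the next theorem, H0 is the only assumption on the model.

**Theorem 4.2** *Let $2\le p<\infty$, $p\le q\le\infty$ and $0<\beta\le p/2$. Put $\theta=1-p/q$ and, if $q>p$, $b=\beta/\theta$. Consider the following statements.*

*(A) There is $C$ such that, for all $s\le t$, $N\ge1$ and $\phi\in L^q(\pi_s)$,*

$$E\big|(\hat\pi_s^N,\phi)-(\pi_s,\phi)\big|^p\le C\,\frac{\|\phi\|_q^p}{N^\beta}.$$

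*(B) For all $1\le k\le s\le t$,*

$$\begin{cases}h_{k,s}\in L^\infty(\pi_{k|s}),&\text{if }q=p,\\ (\pi_{k|s},h_{k,s}^b)<\infty,&\text{if }q>p\text{ and }(p,\beta)=(2,1),\\ \pi_{k|s}(h_{k,s}>M)=O(M^{-b}),&\text{otherwise.}\end{cases}$$

*Then (B) implies (A) for every $\alpha$, and (A) is equivalent to (B) for $\alpha=I$. When $q=\infty$, both assertions also hold with the unmodified filter $\pi_s^N$ in place of $\hat\pi_s^N$.*

**Proof.**

**1: From $h_{k,s}$ to $R_s$.** Let $v=K_kh_{k,s}$. Under $\pi_s$, the law of $x_{k-1}$ has density $v$ with respect to $\pi_{k-1|k-1}$. By Jensen's inequality,

$$\pi_s(v(x_{k-1})>2M)\le2\big(\pi_{k-1|k-1},(v-M)^+\big)\le2\big(\pi_{k|k-1},(h_{k,s}-M)^+\big)\le2\pi_{k|s}(h_{k,s}>M).$$

Hence $\pi_s(R_s>2M)\le3\sum_k\pi_{k|s}(h_{k,s}>M)$ for $M\ge1$. Each of the three conditions in (B) thus passes to $R_s$ under $\pi_s$.

**2: Sufficiency.** Assume (B). We first prove

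$$E\big[|(\pi_s^N,\bar\phi)|^p;\Omega_s\big]\le C\|\phi\|_q^pN^{-\beta}. \tag{21}$$

In the first two cases of (B), this follows from (11), because $(\pi_s,|\bar\phi|^pR_s^\beta)\le\|\bar\phi\|_q^p\|R_s^\beta\|_{1/\theta}$.

In the third case $\beta<p-1$. Put $d=1/(1-2/q)$, so that $d\le1/\theta$. By Hölder's inequality, the right side of (10) is at most

$$C\|\bar\phi\|_q^p\Big[(\pi_s,\Lambda^d)^{p/(2d)}+(\pi_s,\Lambda^{(p-1)/\theta})^\theta\Big].$$

Since $(p-1)/\theta>b$, the second term in brackets is $O(N^{-\beta})$ by (14). For $p=2$ the two terms coincide.

Let $p>2$. If $d<b$, the first term is $O(N^{-p/2})$. If $d\ge b$, it is $O((N^{-b}\log N)^{p/(2d)})$, and $pb/(2d)\ge p\beta/2>\beta$. This proves (21).

In all three cases $\pi_s(R_s>M)=O(M^{-\beta})$, so $P(\Omega_t^c)=O(N^{-\beta})$ by Lemma 4.4. On $\Omega_s^c$, the absolute error of $\hat\pi_s^N$ is at most $\|\phi\|_q$, and (A) follows.

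By (8), $\pi_s^N$ almost surely gives no mass to any given $\pi_s$-null set. Its absolute error is therefore at most $2\|\phi\|_\infty$. This proves sufficiency for the unmodified filter when $q=\infty$.

**3: Necessity of the tail bound.** Let $\alpha=I$. Statement (A), for either filter, implies (21), and we use only (21). Define

$$\bar R_s=\max_{1\le k\le s}H_k(x_k),\qquad T(M)=\sum_{s=1}^t\pi_s(\bar R_s>M).$$

The function $T$ decreases to zero. For $M\ge2$, (3) gives

$$\frac M2\,\pi_{k|k-1}(H_k>M)\le\big(\pi_{k|k-1},(H_k-1)1_{\{H_k>M\}}\big)=\sum_{s=k}^t\pi_{k|s}(H_k>M)\le T(M). \tag{22}$$

Fix $s$, and with $\varepsilon$ from Lemma 4.5(b) let

$$B=\{M<\bar R_s\le2M\},\qquad N=\lceil2M/\varepsilon\rceil,\qquad\zeta=\hat\pi_s^N(B).$$

By (16) and Lemma 4.5(b), $E\zeta\ge2^{-t-1}\pi_s(B)$.

If $\zeta>0$, then $\Omega_s$ occurs and $H_k(\tilde x_k^i)>M$ for some $k\le s$ and some $i$. So (9) and (22) give

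$$P(\zeta>0)\le N\gamma^{-t}\sum_k\pi_{k|k-1}(H_k>M)\le CT(M).$$

For large $M$ this is at most $2^{-t-2}$. Hölder's inequality and (21), applied to $1_B$, then yield

$$2^{-t-2}\pi_s(B)\le E[\zeta-\pi_s(B);\zeta>0]\le C\,\pi_s(B)^{1/q}M^{-\beta/p}\,T(M)^{1-1/p}.$$

With $q'=1/(1-1/q)$, this reads

$$\pi_s(M<\bar R_s\le2M)\le C\big[M^{-\beta/p}T(M)^{1-1/p}\big]^{q'},$$

where $C$ does not depend on $M$. Apply this bound at $M,2M,4M,\dots$, use that $T$ is nonincreasing, and sum over these levels and over $s$. We obtain

$$T(M)\le C\big[M^{-\beta/p}T(M)^{1-1/p}\big]^{q'}.$$

Thus, for large $M$, either $T(M)=0$ or $T(M)^\theta\le CM^{-\beta}$. If $q=p$, this forces $T(M)=0$ for large $M$. If $q>p$, it gives $T(M)=O(M^{-b})$. Since $h_{k,s}\le H_k$, the first and third cases of (B) follow.

**4: Necessity for $(p,\beta)=(2,1)$ and $q>2$.** We first record two laws of large numbers.

Lemma 4.4 applies to any thresholds below one, so $E(1-Z_j)^+\to0$. Since $EZ_j=1$, we get $Z_j\to1$ in probability.

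For bounded $u$ and even $j$, Lemmas 4.3 and 4.4 give $(\eta_j^N,u)\to(\eta_j,u)$ in probability. It follows that $(\nu_j,u)\to(\eta_j,u)$ in probability for all $j$, by Chebyshev's inequality for even $j$ and by (7) for odd $j$.

Let $f$ be bounded, with $(\pi_s,f)=0$, and let it vanish on $\{R_s>L\}$. By (6), the functions $f_j=Q_{j,2s}f$ are bounded. Also $(\eta_j,f_j)=0$. Put

$$D_j=\sqrt N\,(Z_j\wedge2)(\eta_j^N-\nu_j,f_j),\qquad D=\sum_{j=0}^{2s}D_j.$$

The $D_j$ are martingale differences, and their fourth moments are bounded in $N$ by Lemma 4.1(a). By (8), $\sqrt N(\hat\pi_s^N,f)-D\to0$ in probability. Since $D^2$ is uniformly integrable, (21) implies

$$\limsup_{N\to\infty}\sum_jED_j^2=\limsup_{N\to\infty}ED^2\le C\|f\|_q^2.$$

The constant here is that of (21), so it does not depend on $L$.

Apart from the factor $(Z_j\wedge2)^2$, the conditional variance of $D_j$ equals

$$(\nu_j,f_j^2)-(\nu_j,f_j)^2\quad(j\text{ even}),\qquad(\nu_j,f_j^2)-(\eta^N_{j-1},f_{j-1}^2)\quad(j\text{ odd}).$$

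By bounded convergence, $ED_{2k-2}^2+ED_{2k-1}^2\to(\eta_{2k-1},f_{2k-1}^2)$. Consequently

$$\big(\eta_{2k-1},(Q_{2k-1,2s}f)^2\big)\le C\|f\|_q^2. \tag{23}$$

Now let $f$ be any bounded function with $(\pi_s,f)=0$. Apply (23) to $(f-c_L)1_{\{R_s\le L\}}$, where $c_L\to0$ is chosen to make the mean zero. These functions converge to $f$ in $L^1(\pi_s)$, so their images under $Q_{2k-1,2s}$ converge in $L^1(\eta_{2k-1})$. Their $L^q$ norms are at most $\|f\|_q+|c_L|$. By Fatou's lemma, (23) holds for $f$.

Take $f=u(x_k)-\bar u$, with $u$ bounded and $\bar u=(\pi_{k|s},u)$. Then (23) becomes

$$\big(\pi_{k|s},h_{k,s}(u-\bar u)^2\big)\le C\|u\|_q^2.$$

The choice $u=1_{\{h_{k,s}\le L\}}$, with $L$ so large that $\bar u>0$, shows that $(\pi_{k|s},h_{k,s})<\infty$. It follows that $(\pi_{k|s},h_{k,s}u^2)\le C\|u\|_q^2$ for every bounded $u$. The exponent conjugate to $q/2$ is $b$, so duality gives $h_{k,s}\in L^b(\pi_{k|s})$. □

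**Remark 4.3** By (3), the tail condition in (B) is equivalent to $\pi_{k|k-1}(h_{k,s}>M)=O(M^{-b-1})$. For bounded functions of the trajectory and $p>2$, the Monte Carlo rate is therefore equivalent to weak moments of order $1+p/2$. For $p=4$ this is a weak third moment, whereas [12] assumes uniformly bounded conditional fourth moments of the weights.

At the other end, $h_{s,s}=\rho_s$. So the case $q=p$ shows that (18) cannot hold at all times up to $t$ for the bootstrap filter unless the likelihoods are essentially bounded.

It remains to treat the unmodified filter when both $\phi$ and the weights are unbounded. By Example 4.1, posterior moments are not enough. As in [1, 6], we use moments of $\phi$ under the sampling law. For the weights we use a condition of the type introduced in [12].

**H1.** For some $a>1$ and $\kappa\ge1$, $K_s(\rho_s^a)(x)\le\kappa$ for all $x$ and all $s\le t$.

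**H2.** For some $r\in(p,\infty)$, $E|\phi(X_{0:t})|^r<\infty$.

**Theorem 4.3** *Let $p\ge2$, assume H1 and H2, and suppose that*

$$\beta=\min\Big\{\frac p2,\quad a-1-\frac{pa}r,\quad2a-1-\frac{p(2a+t-1)}r\Big\} \tag{24}$$

*is positive. Then the unmodified filter satisfies*

$$E\big|(\pi_t^N,\phi)-(\pi_t,\phi)\big|^p=O(N^{-\beta}).$$

*The exponent is optimal. For all such $p,a,r,t$, there are a model and a function of $x_t$ alone, satisfying H0–H2, for which no larger exponent is valid with $\alpha=I$.*

**Proof.** We separate the event that the normalizing constant is small, as is done for one step in [1]. Put $c_0=2^{-2t-2}$. We bound the error on the three events $\Omega_t$, $\Omega_t^c\cap\{Z_{2t}\ge c_0\}$ and $\{Z_{2t}<c_0\}$, which cover the sample space.

**1: All tests are passed.** By H1, every product $\rho_k(X_k)\cdots\rho_s(X_s)$ has a finite $a$th moment. By Jensen's inequality, so has $R_s(X_{0:s})$. Let $q=r(1-1/a)$, and note that $(1+\beta)/a+p/r\le1$. Hölder's inequality in (2) gives

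$$(\pi_s,R_s^{a-1})<\infty,\qquad(\pi_t,|\phi|^q)<\infty,\qquad(\pi_t,|\bar\phi|^pR_t^\beta)<\infty.$$

Here $q>p$, because $(a-1)(1-p/q)=a-1-pa/r>0$. By (11), the event $\Omega_t$ contributes $O(N^{-\beta})$. By Lemma 4.4, $P(\Omega_t^c)=O(N^{1-a})$.

**2: A test fails, but $Z_{2t}\ge c_0$.** By (8), $E[(\pi_t^N,|\bar\phi|^q);Z_{2t}\ge c_0]\le(\pi_t,|\bar\phi|^q)/c_0$. By the inequalities of Jensen and Hölder, this event contributes at most

$$CP(\Omega_t^c)^{1-p/q}=O(N^{-(a-1-pa/r)}).$$

**3: The upper tail of $Z_j$.** Condition on $\mathcal F_{2s-2}$. The weights $\rho_s(\tilde x_s^i)$ are then independent with $a$th moments at most $\kappa$, so $ES_s^a\le\kappa$. Write $S_s=S'+S''$, where $S'$ collects the weights not exceeding $N$. For a large enough $\ell\ge\max\{a,2\}$, Lemma 4.1(a) and (b) give

$$E|S'-ES'|^\ell\le C\big[N^{1-a}+N^{-\ell\min\{1,a-1\}/2}\big]\le CN^{1-a},$$

$$E(S'')^a\le C\big[N^{1-a}+N^{a(1-a)}\big]\le CN^{1-a}.$$

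Let $D=3\kappa^{1/a}$, so that $ES'\le D/3$. On $\{S_s>D\}$ we have $\max\{|S'-ES'|,S''\}\ge S_s/3>1$. Hence

$$E[S_s^a1_{\{S_s>D\}}\,|\,\mathcal F_{2s-2}]\le CN^{1-a},$$

with a deterministic constant. If $Z_j>D^t$, at least one of its factors exceeds $D$. Successive conditioning therefore gives

$$E[Z_j^a;Z_j>D^t]\le CN^{1-a}. \tag{25}$$

**4: The lower tail of $Z_{2t}$.** Choose $L$ such that $f=1_{\{R_t\le L\}}$ has $(\pi_t,f)\ge1/2$. Put

$$\zeta_{-1}=(\pi_t,f),\qquad\zeta_j=Z_j(\eta_j^N,Q_{j,2t}f).$$

By (6) and (7), given $\mathcal F_{j-1}$, the variable $\zeta_j$ is a sum of independent terms in $[0,LZ_j/N]$, and its mean is $\zeta_{j-1}$.

If $Z_{2t}<c_0$, then $\zeta_{2t}<c_0$. There is then a first $j$ with $\zeta_j<\zeta_{j-1}/2$, and for this $j$ we have $\zeta_{j-1}\ge c_0$. By Lemma 4.1(c), the inequality $e^{-x}\le Cx^{-a}$ and (25),

$$P(Z_{2t}<c_0)\le\sum_jE\big[e^{-c_0N/(8LZ_j)};Z_j>0\big]\le Ce^{-cN}+CN^{-a}\sum_jE[Z_j^a;Z_j>D^t]\le CN^{1-2a}.$$

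Normalized weights are at most one, so $\nu_{2s}\le N\eta^N_{2s-1}$ as measures. By induction, $E(\pi_t^N,u)\le N^tEu(X_{0:t})$ for $u\ge0$. By H2, the $r$th moment of the error is thus $O(N^t)$. Hölder's inequality bounds the contribution of $\{Z_{2t}<c_0\}$ by

$$CN^{tp/r}N^{-(2a-1)(1-p/r)},$$

which corresponds to the third exponent in (24). This proves the upper bound.

**5: Optimality.** We give one model for each term of (24). The likelihoods are written without normalization.

*First term.* Let the $X_s$ be independent symmetric signs, $\rho_s=1$ and $\phi=x_t$. The mean square error is at least $1/N$, so the $p$th error moment is at least $N^{-p/2}$.

For the other two terms, draw at time $1$ a variable $J$, independent of $X_0$, with

$$P(J=0)=\tfrac12,\qquad P(J=j)=cj^{-2}2^{-aj},\quad j\ge1.$$

Keep $J$ as part of the state afterwards, and take $\rho_1=2^J$, so that $E\rho_1^a<\infty$. Let $\mathcal E_j$ be the event that exactly one predicted particle at time $1$ has $J=j$, and that the others have total weight at most $C_1N$, where $C_1=4E2^J$. For $N\le2^j$ and large $j$, Markov's inequality gives $P(\mathcal E_j)\ge NP(J=j)/2$.

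*Second term.* Take $\rho_s=1$ for $s\ge2$, $\phi=2^{aJ/r}$ and $N=2^j$. Then H0–H2 hold. On $\mathcal E_j$, the conditional mean of $(\pi_t^N,\phi)$ given $\mathcal F_1$ is at least $N^{a/r}/(1+C_1)$. By Jensen's inequality, for large $j$ the $p$th error moment is at least

$$c(\log N)^{-2}N^{1-a+pa/r}.$$

*Third term.* Add to the state a flag $F_s\in\{0,1\}$ with $F_1=1$. At each later step, a flag equal to $1$ stays $1$ with probability $2^{-J/2}$, and a flag equal to $0$ stays $0$. Take

$$\rho_s=F_s\quad(s\ge2),\qquad\phi=F_t\,2^{J(2a+t-1)/(2r)}.$$

Then H0 and H1 hold, and $E\phi^r=\frac12+c\sum_jj^{-2}<\infty$.

Let $j$ be even and $N=2^{j/2}$. On $\mathcal E_j$, the exceptional particle has weight $N^2$. All resampled particles are copies of it with probability at least $(1+C_1/N)^{-N}\ge e^{-C_1}$.

At each later step, some particle keeps its flag with probability $1-(1-1/N)^N\ge1-e^{-1}$, and resampling then restores the flag in the whole population. So, given $\mathcal E_j$, the estimate equals $N^{(2a+t-1)/r}$ with probability bounded away from zero. For large $j$, the $p$th error moment is at least

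$$c(\log N)^{-2}N^{1-2a+p(2a+t-1)/r}.$$

The model belonging to the smallest term of (24) excludes every exponent larger than $\beta$. □

**Remark 4.4** Self-normalized importance sampling is the case $t=1$ with deterministic $X_0$. The third term of (24) then exceeds the second, and the Monte Carlo rate holds as soon as

$$\frac pr+\frac{1+p/2}{a}\le1.$$

In the present notation, Theorem 2.2 of [6] requires

$$\frac pr+\frac pa+\frac{2p}{ar}\le1,$$

which is strictly stronger. For the mean square error with $a=r$, four moments suffice here, against $2+2\sqrt2$ in [6].

## 5 Conclusions

The boundedness assumptions of [10] can be replaced by exact conditions. With the test on the weights, the rate on a posterior $L^q$ class is determined by the tails of the ratios $d\pi_{k|s}/d\pi_{k|k-1}$. Without the test and with bounded likelihoods, a finite $p$th moment for one number of particles already gives the Monte Carlo rate.

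Necessity has been proved for the standard choice $\alpha=I$, and in Theorem 4.2 it uses functions of the trajectory. For the unmodified filter with both $\phi$ and the weights unbounded, Theorem 4.3 gives the optimal rate over a moment class rather than a criterion for each individual function.

## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, Importance sampling: intrinsic dimension and computational cost, Statist. Sci., 32, 405–431, 2017.

[2] C. Andrieu, A. Doucet and R. Holenstein, Particle Markov chain Monte Carlo methods, J. R. Stat. Soc. B, 72, 269–342, 2010.

[3] S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[4] S. Chatterjee and P. Diaconis, The sample size required in importance sampling, Ann. Appl. Probab., 28, 1099–1135, 2018.

[5] N. Chopin, Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference, Ann. Statist., 32, 2385–2411, 2004.

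[6] G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang, On importance sampling and independent Metropolis–Hastings with an unbounded weight function, arXiv:2411.09514, version of November 2026.

[7] P. Del Moral, Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications, Springer, 2004.

[8] P. Del Moral, M. Gerber and A. Jasra, A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models, arXiv:2612.36283, 2026.

[9] R. Douc and E. Moulines, Limit theorems for weighted samples with applications to sequential Monte Carlo methods, Ann. Statist., 36, 2344–2376, 2008.

[10] X.-L. Hu, T. B. Schön and L. Ljung, Basic convergence results for particle filtering methods: theory for the users, Report LiTH-ISY-R-2914, Linköping University, 2009.

[11] X.-L. Hu, T. B. Schön and L. Ljung, A general convergence result for particle filtering, IEEE Trans. Signal Processing, 59, no. 7, 2011.

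[12] I. S. Mbalawata and S. Särkkä, Moment conditions for convergence of particle filters with unbounded importance weights, arXiv:1403.6585, 2014.

[13] I. S. Mbalawata and S. Särkkä, Weight moment conditions for $L^4$ convergence of particle filters for unbounded test functions, Proc. EUSIPCO, 2014.

[14] H. P. Rosenthal, On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables, Israel J. Math., 8, 273–303, 1970.
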